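# Exploration without Enforcement: Payment-Free Collaboration in Linear Bandits with Smoothed Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ long-lived agents face the same bandit, each prefers that the others explore. The closest existing mechanisms respond with fines, or assume that arms and rewards can be verified. This paper shows that neither is needed in linear bandits with Gaussian noise, under two assumptions. The parameter has a smoothed prior, namely any bounded prior plus a Gaussian perturbation of width $\sigma$. The principal holds a seed sample of $\tilde O(\mathrm{poly}(d)\sqrt M/\sigma^2)$ observations.

The principal only decides, in advance, who sees whose reports. Actions are hidden and reports may be fabricated, but no agent gains by lying. If the action sets are common, isolating $\tilde O(d^{1/4}\sqrt M)$ random agents and letting the rest free-ride reduces every agent's equilibrium Bayesian regret to $\tilde O(d^{1/4}/\sqrt M)$ times its optimal stand-alone regret. This holds for every sequence of action sets, and the factor $d^{1/4}$ disappears for polynomially many arms. If the action sets are arbitrary, agent-specific and unknown to the principal, routing reports along a binary tree gives average Bayesian regret $\tilde O(d^{7/4}\sqrt{T/M})$. Both bounds hold in every equilibrium with truthful reports, and such equilibria exist. Up to logarithms, their worst-case dependence on $M$ and $T$ is optimal even for obedient agents.

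## 1. Introduction

Obedient agents who pool their data in a $d$-dimensional linear bandit can lower their per-agent regret from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{T/M})$ (Wang et al., 2019). Self-interested agents have reason not to obey. An agent who sees the data of others can skip exploration (Bolton & Harris, 1999; Jung et al., 2020), and if its actions are hidden, it can invent the observations that it was supposed to collect.

Two recent mechanisms restore the benefit of collaboration by enforcement. MonPen (Anonymous, 2024) compares each agent's estimate with those of its peers and levies an unbounded fine. Its authors ask whether payments can be avoided, and whether collaboration helps when agents have arbitrarily different action sets. CAOS (Barnea et al., 2026) replaces fines with the threat of exclusion, but assumes that arms and rewards are verifiable.

> **Research Question.** *Can selfish, forward-looking agents obtain a $\sqrt M$ speed-up if the principal can neither pay them, monitor them, nor punish them?*

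For smoothed priors, and given a small seed sample, the answer is yes. An agent who is cut off from the others explores for its own sake. It turns out that about $\sqrt M$ such agents produce enough information for everyone else.

### 1.1. Contributions

**Mechanisms.** Both mechanisms, IsoPool and IsoTree, assign roles by lottery and then forward reports unaltered. Neither uses the action sets, apart from an optional bound on their size. Of the prior they use only the width $\sigma$.

**Theorem 1** (Informal, see Thm. 4). *Assume a smoothed prior, Gaussian noise, a seed sample and common action sets. Let $\rho$ be the optimal Bayesian regret of an agent acting alone. IsoPool has an exact Bayes–Nash equilibrium with truthful reports. In every such equilibrium, each agent's expected regret is $\tilde O(d^{1/4}/\sqrt M)\,\rho+O(M^{-4})$. With polynomially many arms, the factor $d^{1/4}$ can be dropped.*

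The speed-up is relative to the actual difficulty of the instance. In particular, the regret is always $\tilde O(d^{5/4}\sqrt{T/M})$. For a fixed action set that spans $\mathbb R^d$, the seed can be removed at an additive cost that is only polylogarithmic in $T$ (Corollary 6).

**Theorem 2** (Informal, see Thm. 5). *Assume a smoothed prior, Gaussian noise and a seed sample. Let every agent have its own arbitrary sequence of action sets. IsoTree has an exact Bayes–Nash equilibrium with truthful reports. In every such equilibrium, the expected regret averaged over agents is $\tilde O(d^{7/4}\sqrt{T/M})$.*

Within this Bayesian model, Theorem 2 answers both questions of Anonymous (2024) at once. The rate $\sqrt{T/M}$ cannot be improved, and routing alone can fail completely without a seed (Proposition 7).

**Methods.** The main tool is a pooling inequality (Theorem 3). Take $L$ independent runs of *any* bandit algorithms on common action sets. A greedy observer of their data and of a seed has Bayesian regret $\tilde O(\sqrt d)/L$ times their average regret. The decay is $1/L$, faster than the $1/\sqrt L$ suggested by confidence widths, and this is why $\sqrt M$ explorers suffice.

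The proof writes regret, up to a factor $\tilde O(\sqrt d)$, as the posterior covariance paired with the Hessian of the optimal value at the true parameter. That Hessian is the same for all runs, so the matrix harmonic–arithmetic mean inequality applies despite adaptive sampling. For different action sets, this argument is repeated at each level of a tree, together with a stopping rule that tells an agent when the shared data no longer cover its needs.

## 2. Setting & Preliminaries

**Communication setup.** There are $M$ agents and a principal in a star network. Agents cannot contact each other. At each step $t\in[T]$, every agent receives a message, plays an action, observes a reward and sends a report.

**Multi-agent linear bandit setting.** Agent $a$ chooses $x_{a,t}$ from a nonempty compact subset $\mathcal X_{a,t}$ of the unit ball of $\mathbb R^d$. It privately observes
$$y_{a,t}=\langle\theta^*,x_{a,t}\rangle+\nu_{a,t},$$
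with independent noise $\nu_{a,t}\sim\mathcal N(0,1)$. The sets are fixed in advance and known to the agents, but not to the principal. They are *common* if they do not depend on $a$. Let $K\le\infty$ bound their cardinality. Define
$$f_{a,t}(\theta)=\max_{x\in\mathcal X_{a,t}}\langle x,\theta\rangle,\qquad r_{a,t}(x)=f_{a,t}(\theta^*)-\langle x,\theta^*\rangle,\qquad R_a=\sum_{t=1}^T r_{a,t}(x_{a,t}).$$

**Smoothed prior.** The agents share the prior
$$\theta^*=\theta_0+\sigma Z,\qquad Z\sim\mathcal N(0,I),\quad\sigma\in(0,1],$$
where $\theta_0$ is independent of $Z$ and has an arbitrary law on $[-1,1]^d$. Write $\beta=\sigma^{-2}$.

Some prior is needed once fabrication is unrestricted. For any fixed $\theta^*$, an agent could play the optimal arms and simulate honest reports perfectly.

**Seed.** A *packet* is an independent draw $u\sim\mathcal N(\theta^*,\sigma^2I)$. It can be produced from $\lceil\beta\rceil$ observations of each coordinate. The principal holds a stated number of packets, called the seed.

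**Strategic agents.** Agent $a$ minimizes $\mathbb E R_a$ over all strategies for playing and reporting. A report is any pair $(xx^\top,yx)$ with $\|x\|\le1$. It is *truthful* if $(x,y)=(x_{a,t},y_{a,t})$. A *truthful equilibrium* is a Bayes–Nash equilibrium in which all reports are truthful. No arm play is prescribed. Let $\rho_a$ be the least expected regret that agent $a$ can achieve with no messages and no seed.

**Parameters.** Throughout,
$$\delta=(2dMT)^{-4},\qquad \ell=4\log(1/\delta),\qquad s_0=\lceil3d+8\ell\rceil,$$
$$\Lambda=2\ell+\min\{2\sqrt{d\ell},\,4\log K\}.$$
The notation $\tilde O$ hides powers of $\ell$. Thus $\Lambda=\tilde O(\sqrt d)$ always, and $\Lambda=\tilde O(1)$ when $K=\mathrm{poly}(dMT)$.

## 3. Algorithm and Protocol Sketch

Complete descriptions are in Appendix D, formal results in Appendix E, and proofs in Appendix F.

**Principal protocol.** IsoPool selects about $\sqrt{\Lambda M}$ *pioneers* at random and sends them nothing. Every other agent is a *follower*, and receives the seed and the pioneers' reports as they arrive.

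IsoTree places $\tilde O(\mathrm{poly}(d)\sqrt M)$ random agents on the non-root nodes of a binary tree, and everyone else at the root. Each agent sees the reports made strictly below its node.

**Agent protocol.** An agent plays whatever is best for itself and reports what happened. Information only moves upward, so a report never affects its sender.

**Why the rate is $\sqrt M$.** With $L$ pioneers, an agent is isolated with probability $L/M$ and then has regret $\rho$. Otherwise its regret is $O(\Lambda\rho/L)$ by the pooling inequality. The two terms balance at $L=\sqrt{\Lambda M}$.

## 4. Conclusion

Under a smoothed prior and with a seed sample, a principal obtains the cooperative rate in $M$ and $T$ by routing information alone. Almost all agents free-ride in the resulting equilibrium, and this does no harm to the rate. The main open questions are whether the seed can be made independent of $M$, and whether the extra powers of $d$ are necessary.

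## A. Preliminaries

Let $\Pi$ denote the random assignment of agents to roles. A *data set* $\mathcal D$ consists of packets $u$ and observations $(x,y)$. Its statistics are listed below.

| Notation | Description |
|---|---|
| $V=\beta\,(\#\text{packets})\,I+\sum xx^\top$ | design matrix |
| $b=\beta\sum u+\sum yx$ | results vector |
| $W=\beta I+V$ | precision matrix, so that $W\succeq I$ |
| $\hat\theta=V^{-1}b$ | least-squares estimate |
| $m=W^{-1}(b+\beta\theta_0)$ | posterior mean given $\theta_0$ |

Call $\mathcal D$ *closed* if each of its actions was chosen using only $\Pi$, earlier entries of $\mathcal D$ and private randomness.

**Lemma 1.** *Let $\mathcal D$ be closed. Given $(\theta_0,\Pi,\mathcal D)$, the parameter $\theta^*$ has law $\mathcal N(m,W^{-1})$. If $V\succeq s_0\beta I$ almost surely, then $\mathbb P\{\|\hat\theta-m\|_W>1\}\le\delta^4$.*

*Proof.* The rules that select actions do not involve $\theta^*$. The likelihood is therefore proportional to $\exp(\langle b,\theta\rangle-\frac12\theta^\top V\theta)$, which gives the first claim.

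Next, $\hat\theta-m=\beta V^{-1}(m-\theta_0)$ and $V^{-1}WV^{-1}\preceq\frac{2}{s_0\beta}I$. Hence
$$\|\hat\theta-m\|_W^2\le\frac{2\beta}{s_0}\|m-\theta_0\|^2.$$
The vector $\sqrt\beta(m-\theta_0)$ is a conditional expectation of $Z$, so Jensen's inequality gives $\mathbb E e^{\beta\|m-\theta_0\|^2/4}\le2^{d/2}$. By Markov's inequality, the probability in question is at most $2^{d/2}e^{-s_0/8}\le e^{-\ell}=\delta^4$. □

To avoid distributional derivatives, smooth each value function. Let $\bar f_{a,t}(\theta)=\mathbb E f_{a,t}(\theta+\delta Z')$ with an independent $Z'\sim\mathcal N(0,I)$, and put
$$H_{a,t}=\nabla^2\bar f_{a,t}(\theta^*).$$
Since $f_{a,t}$ is convex and 1-Lipschitz,
$$0\le\bar f_{a,t}-f_{a,t}\le\delta\sqrt d,\qquad H_{a,t}\succeq0,\qquad\operatorname{tr}H_{a,t}\le\sqrt d/\delta.\tag{1}$$

## B. Technical Lemmas

The following published results are used.

**Fact 1** (Operator convexity of the inverse; Bhatia, 2007). *For positive definite $W_1,\dots,W_L$, we have $(\sum_lW_l)^{-1}\preceq L^{-2}\sum_lW_l^{-1}$.*

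**Fact 2** (Laurent & Massart, 2000). *For $Z\sim\mathcal N(0,I_d)$, we have $\mathbb P\{\|Z\|^2-d>2\sqrt{d\ell}+2\ell\}\le e^{-\ell}$.*

**Fact 3** (Abbasi-Yadkori et al., 2011). *If $\|\theta^*\|\le S$, then OFUL with ridge parameter 1 has, with probability at least $1-\delta$, regret at most*
$$\sqrt{8dT\log(1+T)}\,\Big(S+\sqrt{2\log(1/\delta)+d\log(1+T)}\Big).$$

Take $S=2\sqrt d+\sqrt{2\ell}$. Then $\mathbb P\{\|\theta^*\|>S\}\le\delta^4$. Also $\mathbb E\|\theta^*\|^2\le2d$, and one step has regret at most $2\|\theta^*\|$. So there is a number $B=O(d\ell\sqrt T)$, with $B\ge1$ and $B\ge\rho_a$ for all $a$, that has the following property. An agent who starts a fresh OFUL run at a stopping time $\tau$ has
$$\mathbb E\sum_{t=\tau}^Tr_{a,t}(x_{a,t})\le B\,\mathbb P\{\tau\le T\}+3dT\delta^2.\tag{2}$$

**Fact 4** (Rusmevichientong & Tsitsiklis, 2010, Thm. 2.1). *Let $d\ge2$, let the actions be the unit sphere, and let $\theta^*\sim\mathcal N(0,I/d)$. Every policy has Bayesian regret at least $0.006\,d\sqrt n$ after $n\ge d^2$ pulls.*

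## C. Related Work

**Long-lived strategic agents.** MonPen (Anonymous, 2024) states a regret bound for each fixed parameter, assumes common action sets and relies on fines. CAOS (Barnea et al., 2026) is payment-free and allows any prior on a finite-armed bandit, but requires verifiable arms and rewards. Barnea et al. also observe that one learner broadcasting to free-riders is an equilibrium. Theorem 3 determines what is gained from many independent broadcasters. The present results need neither fines nor verification, but they do need smoothing and a seed. Chen et al. (2023) deter fabrication without money in one-shot mean estimation, by corrupting the data returned to suspicious agents.

**Incentivized exploration.** Kremer et al. (2014) introduced the use of information asymmetry to induce exploration by short-lived agents. The architecture used here comes from Immorlica et al. (2020): independent focus groups, and disclosure along a partial order fixed in advance. Their agents act once and follow a frequentist behavioral rule, and the number of arms is constant. Here agents optimize over the whole horizon, and the action sets may be infinite, time-varying and agent-specific. The analysis is also different, since it makes no attempt to describe how an optimal agent explores.

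Sellke (2023) shows that Thompson sampling is incentive compatible for short-lived agents in linear bandits after a warm start, under geometric conditions. The seed plays a similar role, although its size grows with $M$.

**Free-riding and smoothing.** Jung et al. (2020) bound the regret of a free-rider who watches no-regret learners. Raghavan et al. (2023) compare the Bayesian regret of greedy play with that of arbitrary algorithms when the *contexts* are perturbed. Here only the prior is perturbed.

**Tools.** The finite-arm part of Lemma 2 is in the spirit of Nazarov's (2003) bound on Gaussian perimeter. Lemma 5 is a sequential form of the leave-one-out leverage argument of Cohen et al. (2015).

## D. Complete Description of the Mechanisms

The messages that an agent receives are called its *feed*. In both mechanisms, $\Pi$ is uniformly random and an agent is told only its level. Forwarded reports are labeled by the sender's position relative to the recipient's node, and not by name.

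**Algorithm 1: IsoPool.** Let $L=\lceil\sqrt{\Lambda M}\rceil$ and $s=\max\{L,s_0\}$. If $L\ge M$, send nothing to anyone. Otherwise:

1. Place $L$ agents at level 0 (pioneers) and the rest at level 1 (followers).
2. Send nothing to the pioneers.
3. At step $t$, give every follower the same $s$ packets and all pioneer reports from steps before $t$.

**Algorithm 2: IsoTree.** Let
$$J=\lceil\log_2(2M)\rceil,\qquad n=\lceil2^{16}J^4d\ell^2\rceil,\qquad N=Jn.$$
If $M\le4\Lambda N$, send nothing to anyone. Otherwise let $D=\lfloor\frac12\log_2(\Lambda M/N)\rfloor$.

1. Build a complete binary tree with leaves at level 0 and root at level $D$.
2. Store $s_0$ packets at each leaf and one packet at every other node. All packets are distinct.
3. Place $n_i=2^in$ agents at each node of level $i<D$, and all remaining agents at the root.
4. At step $t$, the feed of node $v$ consists of all packets in the subtree of $v$, and all reports from steps before $t$ made strictly below $v$.

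Since $1\le\Lambda\le N$, we have $1\le D\le J$. The number of non-root agents is
$$Dn2^D\le\sqrt{\Lambda NM}<M/2.\tag{3}$$
The seed has at most $2^D(s_0+1)=O(\sqrt{d\Lambda M})$ packets.

## E. Results and Discussion

All results assume the setting of Section 2. The first involves no incentives.

**Theorem 3** (Pooling inequality). *Let the action sets be common. Let $L$ learners run arbitrary algorithms in isolation, with average expected regret $\bar\rho$. An observer holds $s\ge\max\{L,s_0\}$ packets, sees the learners' past observations, and plays greedily for the least-squares estimate from these data. Its expected regret is at most*
$$\frac{14\Lambda}{L}\,\bar\rho+10M^{-4}.$$

The observer uses no knowledge of the prior or of the learners' algorithms.

**Theorem 4** (Common action sets). *Let the action sets be common, and write $\rho=\rho_a$. IsoPool uses $O(\sqrt{\Lambda M}+d+\ell)$ packets and has a truthful equilibrium. In every truthful equilibrium, every agent satisfies*
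$$\mathbb ER_a\le16\sqrt{\Lambda/M}\;\rho+10M^{-4}.$$

**Theorem 5** (Arbitrary action sets). *IsoTree uses $O(\sqrt{d\Lambda M})$ packets and has a truthful equilibrium. In every truthful equilibrium,*
$$\frac1M\sum_a\mathbb ER_a=O\big(B\sqrt{\Lambda N/M}\big)=\tilde O\big(d^{3/2}\sqrt{\Lambda T/M}\big).$$
*This is $\tilde O(d^{7/4}\sqrt{T/M})$ in general, and $\tilde O(d^{3/2}\sqrt{T/M})$ when $K=\mathrm{poly}(dMT)$.*

*Proof Sketch.* An agent at a node imagines two copies of itself, one at each child. Usually the real agents at those children collect much more information than the copies would. The agent's feed then dominates two independent runs of its own problem one level down, and Fact 1 halves a potential that controls its regret. The agent can estimate from its feed when this domination fails. At that point it could restart OFUL, so its optimal strategy loses at most $B$ afterwards. Exchangeability makes failure rare. □

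The expectations include the lottery. Participation is individually rational even after the lottery, because an agent can ignore its feed (Lemma 4).

**Corollary 6** (No seed). *Suppose that all agents have one fixed action set, containing $x_1,\dots,x_d$ with $\sum_jx_jx_j^\top\succeq\gamma I$ for some $\gamma>0$. Run IsoPool without packets. Then Theorem 4 holds with the additional term $3d^{3/2}\lceil s/(\gamma\sigma^2)\rceil$, where $s$ is as in Algorithm 1.*

**Proposition 7** (Limits).

*(a) In the instance of Fact 4 with $T\ge d^2$, any protocol with $s$ packets has average regret at least $0.006\,d\sqrt{T/M}-sd^2/M$, even if the agents are obedient.*

*(b) There is an instance with $d=\sigma=1$ and two common arms with the following property. If a principal without packets only forwards reports from lower to higher levels, then every agent has regret at least $\sqrt T/25$ in every truthful equilibrium.*

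Truthful reporting is only weakly optimal, so uninformative equilibria also exist. A principal who knows the prior can remove them with arbitrarily small stakes.

**Proposition 8** (Equilibrium selection). *Suppose that the principal knows the prior and has one more packet. For any $\varepsilon\in(0,\delta^2]$, fines in $[0,\varepsilon]$ can be added to either mechanism so that an equilibrium exists and every equilibrium is truthful. The bounds of Theorems 4 and 5 then hold in every equilibrium, up to constant factors.*

## F. Missing Proofs from Section E

### F.1. Regret and curvature

**Lemma 2.** *Let $\mathcal X$ be one of the action sets, with value function $f$ and smoothing $\bar f$. Let $\theta\sim\mathcal N(m,\Sigma)$ with $0\prec\Sigma\preceq I$, and define*
$$g=\mathbb Ef(\theta)-f(m),\qquad h=\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\bar f(\theta)\big).$$

*(a) $g\le h+2d\delta$.*

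*(b) $h\le\Lambda g+9d\delta$.*

*(c) Every action has expected regret at least $g$. If $\|\hat\theta-m\|_{\Sigma^{-1}}\le1$, then any action $\hat x$ that is greedy for $\hat\theta$ has expected regret at most $14g$.*

*Proof.* Write $\theta=m+\Sigma^{1/2}Z$ and $Y=\|Z\|^2-d$. Let $x_m$ be greedy for $m$, and put
$$F(Z)=f(\theta)-\langle x_m,\theta\rangle.$$
The function $F$ is convex, nonnegative and 2-Lipschitz, with $F(0)=0$ and $\mathbb EF=g$. The variable $Y$ is orthogonal to affine functions of $Z$. Gaussian integration by parts therefore gives
$$\psi:=\mathbb E[Yf(\theta)]=\mathbb E[YF]=\mathbb E\langle\nabla F,Z\rangle,\qquad h=\mathbb E[Y\bar f(\theta)].$$
By (1) and $\mathbb EY^2=2d$, we have $|h-\psi|\le2d\delta$.

*(a)* Convexity gives $F(Z)\le\langle\nabla F(Z),Z\rangle$, so $g\le\psi$.

*(b)* It suffices to show $\psi\le\Lambda g+7d\delta^2$ for each of the two terms in the minimum that defines $\Lambda$.

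Let $\Lambda_1=2\sqrt{d\ell}+2\ell$. We have $F\le2\|Z\|$ and $\mathbb E[Y^2\|Z\|^2]=8d+2d^2\le10d^2$. By Cauchy–Schwarz and Fact 2,
$$\psi\le\Lambda_1g+\mathbb E[YF;\,Y>\Lambda_1]\le\Lambda_1g+7d\,e^{-\ell/2},$$
and $e^{-\ell/2}=\delta^2$.

Now let $K<\infty$. Then $F(z)=\max_i(\langle w_i,z\rangle-\Delta_i)$ over at most $K$ indices, with $\|w_i\|\le2$ and $\Delta_i\ge0$. Let $\zeta$ be the maximum of $0$ and of the variables $\langle w_i,Z\rangle/\|w_i\|$ with $w_i\ne0$. Then $F\le2\zeta$, and $\langle\nabla F,Z\rangle\le\zeta\|\nabla F\|$ almost surely. We claim that
$$\mathbb E\|\nabla F\|\le\mathbb E[\zeta F].\tag{4}$$
Let $\tilde F\ge0$ be a mollification of $F$, and set $\mathbf n=\nabla\tilde F/(\|\nabla\tilde F\|^2+\alpha)^{1/2}$ for $\alpha>0$. Then $\|\mathbf n\|\le1$, and
$$\operatorname{div}\mathbf n=\frac{\operatorname{tr}\nabla^2\tilde F-\mathbf n^\top\nabla^2\tilde F\,\mathbf n}{(\|\nabla\tilde F\|^2+\alpha)^{1/2}}\ge0$$
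by convexity. Integration by parts gives
$$\mathbb E\langle\nabla\tilde F,\mathbf n\rangle=\mathbb E\big[\tilde F(\langle Z,\mathbf n\rangle-\operatorname{div}\mathbf n)\big]\le\mathbb E\big[\tilde F\langle Z,\mathbf n\rangle\big].$$
Remove the mollification and then let $\alpha\to0$. Dominated convergence yields (4).

Put $z^2=4\log K+2\ell$, and let $\chi$ be a standard normal variable. Split on the event $\zeta\le z$ twice, using (4) in between:
$$\psi\le z\,\mathbb E\|\nabla F\|+2\mathbb E[\zeta;\zeta>z]\le z^2g+4z\,\mathbb E[\zeta^2;\zeta>z]\le z^2g+4zK\,\mathbb E[\chi^2;\chi>z].$$
For $z\ge1$, we have $\mathbb E[\chi^2;\chi>z]\le ze^{-z^2/2}$. The last term is thus at most $6Ke^{-z^2/4}=6\delta^2$.

*(c)* Action $x$ has expected regret $g+\langle x_m-x,m\rangle\ge g$. Let $w=\hat x-x_m$ and $\Delta=-\langle w,m\rangle\ge0$. Since $\langle w,\hat\theta\rangle\ge0$,
$$\Delta\le\langle w,\hat\theta-m\rangle\le\|w\|_\Sigma.$$
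Also $F\ge\langle w,\theta\rangle_+$. Therefore
$$g\ge\mathbb E(\|w\|_\Sigma\,\chi-\Delta)_+\ge\|w\|_\Sigma\,\mathbb E(\chi-1)_+\ge\Delta/13.$$
The regret of $\hat x$ is $g+\Delta\le14g$. □

**Lemma 3.** *Let $\mathcal D$ be closed, with precision $W$. Let $A$ be an agent determined by $\Pi$, and let $E$ be an event determined by $(\Pi,\mathcal D)$.*

*(a) If $x\in\mathcal X_{A,t}$ is chosen using only $\Pi$, $\mathcal D$ and private randomness, then*
$$\mathbb E[1_E\operatorname{tr}(W^{-1}H_{A,t})]\le\Lambda\,\mathbb E[1_E\,r_{A,t}(x)]+9d\delta.$$

*(b) If $V\succeq s_0\beta I$ and $\hat x\in\mathcal X_{A,t}$ is greedy for $\hat\theta$, then*
$$\mathbb E[1_E\,r_{A,t}(\hat x)]\le14\,\mathbb E[1_E\operatorname{tr}(W^{-1}H_{A,t})]+31d\delta.$$

*Proof.* Condition on $(\theta_0,\Pi,\mathcal D)$, and apply Lemmas 1 and 2 with $\Sigma=W^{-1}$. In (b), the event $\|\hat\theta-m\|_W>1$ has probability at most $\delta^4$. By Cauchy–Schwarz, it contributes at most $2\sqrt{2d}\,\delta^2\le3d\delta$. □

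### F.2. Incentives

**Lemma 4.** *In both mechanisms, an agent's reports do not affect its regret, whatever the others do. A truthful equilibrium exists. In every truthful equilibrium, each agent's arm play is optimal given its level and feed, and its expected regret at each level is at most $\rho_a$.*

*Proof.* A feed depends only on packets and on agents at strictly lower levels, whose feeds have the same property. Hence an agent cannot influence its own feed. Its reports are irrelevant to it, and its best responses are the solutions of a single-agent decision problem. Ignoring the feed is feasible in that problem and costs $\rho_a$.

For existence, fix truthful optimal strategies level by level, starting from level 0. Suppose that the lower levels are fixed, and let $\pi$ be the prior. Change measure to the law of play under $\theta=0$. The cost of action $x$ at step $t$ becomes
$$\int\big(f_{a,t}(\theta)-\langle x,\theta\rangle\big)\,e^{\langle b,\theta\rangle-\theta^\top V\theta/2}\,\pi(d\theta),$$
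where $(V,b)$ combines the feed with the agent's own data. This cost is nonnegative and continuous in $(x,V,b)$.

By backward induction and Fatou's lemma, the value functions are measurable in the feed history and lower semicontinuous in the agent's own statistics. The action sets are compact, so measurable minimizers exist at every step. □

In a truthful profile, the data behind a feed form a closed data set. They remain closed when the recipient's own history is added.

### F.3. Proofs of Theorems 3 and 4 and Corollary 6

*Proof of Theorem 3.* Let $W_{l,t}=\beta I+V_{l,t}$ be the precision of learner $l$ before step $t$. Since $s\ge L$, the observer's precision satisfies
$$W_t=(1+s)\beta I+\sum_lV_{l,t}\succeq\sum_lW_{l,t}.$$
Fact 1 gives $W_t^{-1}\preceq L^{-2}\sum_lW_{l,t}^{-1}$ on every sample path.

The action sets are common, so all parties share one matrix $H_t\succeq0$ and one regret function $r_t$. Apply Lemma 3(b) to the observer's data, and then Lemma 3(a) to each learner's own data:
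$$\mathbb Er_t(\hat x_t)\le\frac{14}{L^2}\sum_l\mathbb E\operatorname{tr}(W_{l,t}^{-1}H_t)+31d\delta\le\frac{14\Lambda}{L^2}\sum_l\mathbb Er_t(x_{l,t})+157d\delta.$$
Sum over $t$ and use $157\,dT\delta\le10M^{-4}$. □

*Proof of Theorem 4.* Existence follows from Lemma 4. Note that $L\le2\sqrt{\Lambda M}$. If $L\ge M$, the bound therefore follows from $\mathbb ER_a=\rho$.

Otherwise, each pioneer has expected regret $\rho$. A follower does at least as well as the observer in Theorem 3, since it could copy that observer. Hence
$$\mathbb ER_a\le\frac LM\rho+\frac{14\Lambda}L\rho+10M^{-4}\le16\sqrt{\Lambda/M}\,\rho+10M^{-4}.\qquad\square$$

*Proof of Corollary 6.* A follower could first play each $x_j$ exactly $\lceil s\beta/\gamma\rceil$ times, or until the horizon ends. Each such step costs at most $2\mathbb E\|\theta^*\|\le3\sqrt d$.

These observations have design at least $s\beta I$, and they form a closed data set together with the pioneers' data. They can therefore replace the packets in the proof of Theorem 3 for all later steps. □

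### F.4. Proof of Theorem 5

If $M\le4\Lambda N$, the bound follows from $\rho_a\le B$. Otherwise fix a truthful equilibrium, and set
$$\eta=\frac1{8J},\qquad\kappa=\frac{\eta^2}{16\ell}.$$

Let $W_{v,t}$ be the precision of the feed of node $v$ at step $t$. Let $U_{a,t}=\sum_{t'<t}x_{a,t'}x_{a,t'}^\top$ be agent $a$'s own design. If $v$ has children $c=1,2$, then the single packet stored at $v$ gives
$$W_{v,t}=\sum_{c=1,2}\Big(W_{c,t}+\sum_{a\text{ at }c}U_{a,t}\Big).\tag{5}$$

For the occupant $A'$ of a fixed position at a node $c$ of level $i<D$, define the potential
$$\Psi_i=\sum_{t=1}^T\mathbb E\operatorname{tr}\big[(W_{c,t}+U_{A',t})^{-1}H_{A',t}\big].$$
By symmetry, $\Psi_i$ depends only on the level. Lemmas 3(a) and 4 give
$$\Psi_0\le\Lambda B+9dT\delta.\tag{6}$$
The goal is to show that the potential nearly halves at each level.

**Ghost runs.** Fix $i<D$, a node $v$ at level $i+1$, and the occupant $A$ of a fixed position at $v$. For each child $c$, run the strategy that $A$ would use at level $i$ on the feed of $c$. Use $A$'s action sets, the parameter $\theta^*$, and fresh noise and randomness. Call this run *ghost* $c$. It has no effect on the game.

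Let $G_{c,t}$ be the design of ghost $c$ before step $t$, and define
$$G_t=G_{1,t}+G_{2,t},\qquad\lambda_t=\operatorname{tr}(G_tW_{v,t}^{-1}).$$

The assignment is uniform, and agents are told only their level. So, given $\theta^*$ and the feed of $c$, ghost $c$ and the $n_i$ real agents at $c$ are exchangeable, jointly with their names. In particular, for $c=1,2$,
$$\Psi_i=\sum_t\mathbb E\operatorname{tr}\big[(W_{c,t}+G_{c,t})^{-1}H_{A,t}\big].\tag{7}$$

**Lemma 5** (The feed usually dominates the ghosts). $\mathbb P\{\max_{t\le T}\lambda_t>\kappa\}\le4d\ell/(\kappa n_i)$.

*Proof.* Fix $c$. For $t\le T+1$, let
$$S_t=W_{c,t}+G_{c,t}+\sum_{a\text{ at }c}U_{a,t}.$$
These matrices increase with $t$, satisfy $S_1\succeq I$, and gain trace at most $MT$ in total. Since $1-1/u\le\log u$,
$$\sum_{t=1}^T\operatorname{tr}\big[S_{t+1}^{-1}(S_{t+1}-S_t)\big]\le\log\frac{\det S_{T+1}}{\det S_1}\le d\log(1+MT)\le d\ell.$$

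Let $\xi_c=\sum_t\|\tilde x_t\|^2_{S_{t+1}^{-1}}$, where $\tilde x_t$ is the ghost's action. The left side above is at least $\xi_c$ plus the corresponding sums for the $n_i$ real agents. The matrices $S_t$ are symmetric in these $n_i+1$ runs, so exchangeability gives $\mathbb E\xi_c\le d\ell/n_i$.

Monotonicity of $S_t$ gives $\operatorname{tr}(G_{c,t}S_t^{-1})\le\xi_c$ for every $t$. If $\xi_c\le1/2$, then $G_{c,t}\preceq S_t/2$. By (5), it follows that $W_{v,t}\succeq S_t-G_{c,t}\succeq S_t/2$, and so $\operatorname{tr}(G_{c,t}W_{v,t}^{-1})\le2\xi_c$.

Thus $\xi_1+\xi_2\le\kappa/2$ implies $\lambda_t\le\kappa$ for all $t$. Markov's inequality completes the proof. □

**A stopping rule.** The agent does not observe $\lambda_t$, but it can estimate the chance that $\lambda_t$ is large. Hold the feed of $v$ at step $t$ fixed. Let $q_t(\theta)$ be the probability that $\lambda_t>\kappa$ when the ghosts' rewards are generated with parameter $\theta$.

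The function $q_t$ depends only on $A$ and on this feed. Conditionally on $\theta^*$ and the entire real game, the event $\lambda_t>\kappa$ has probability $q_t(\theta^*)$.

Let $\hat\theta_t$ be the least-squares estimate from the feed, and define
$$\tau=\min\{t:q_t(\hat\theta_t)>\eta\},$$
with $\tau=T+1$ if there is no such step. This is a stopping time for agent $A$.

**Lemma 6** (The estimate is accurate). *The event $\mathcal E_t=\{|q_t(\theta^*)-q_t(\hat\theta_t)|\le\eta/2\}$ has probability at least $1-3\delta^4$.*

*Proof.* Fix $A$ and the feed, and write $W=W_{v,t}$. Simulate the first $t-1$ steps of ghost 1, and then those of ghost 2. Halt, without drawing a reward, as soon as a selected action would raise the accumulated design $G$ to $\operatorname{tr}(GW^{-1})>\kappa$. This simulation halts early exactly when $\lambda_t>\kappa$.

Let $Q$ be the expected design of its completed pulls under $\hat\theta_t$. Then $\operatorname{tr}(QW^{-1})\le\kappa$, and hence $Q\preceq\kappa W$. By the chain rule, the KL divergence from the simulation under $\hat\theta_t$ to the simulation under $\theta$ is $\frac12\|\theta-\hat\theta_t\|_Q^2$. Pinsker's inequality gives
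$$|q_t(\theta)-q_t(\hat\theta_t)|\le\tfrac12\|\theta-\hat\theta_t\|_Q.$$

Now condition on $\theta_0$, $\Pi$ and the data behind the feed. This fixes $Q$, and $\theta^*\sim\mathcal N(m,W^{-1})$ by Lemma 1. So $\|\theta^*-m\|_Q^2$ is a weighted sum of squared standard normals with total weight at most $\kappa$. Consequently
$$\mathbb E\exp\big(\|\theta^*-m\|_Q^2/(4\kappa)\big)\le\sqrt2.$$
Except with probability $\sqrt2\,\delta^4$, we thus have $\|\theta^*-m\|_Q\le\sqrt{4\kappa\ell}=\eta/2$.

By Lemma 1, $\|m-\hat\theta_t\|_Q\le\sqrt\kappa\le\eta/2$ except with probability $\delta^4$. The triangle inequality finishes the proof. □

**Lemma 7.** *Let $\Phi=\sum_t\mathbb E\big[1\{\tau>t\}\operatorname{tr}(W_{v,t}^{-1}H_{A,t})\big]$. Then*
$$\mathbb P\{\tau\le T\}\le\frac{2^{1-i}}J\qquad\text{and}\qquad\Phi\le\frac{1+4\eta}2\,\Psi_i+3dT\delta.$$

*Proof.* On $\{\tau=t\}\cap\mathcal E_t$, we have $q_t(\theta^*)>\eta/2$. Therefore
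$$\mathbb P\{\tau\le T\}\le\frac2\eta\sum_{t\le T}\mathbb E\big[1\{\tau=t\}q_t(\theta^*)\big]+3T\delta^4=\frac2\eta\,\mathbb P\{\tau\le T,\ \lambda_\tau>\kappa\}+3T\delta^4.$$
By Lemma 5, the first term is at most $128d\ell^2/(\eta^3n_i)\le2^{-i}/J$. The second is also at most $2^{-i}/J$, because $J2^J\le8M^2$.

For the second claim, suppose that $\lambda_t\le\kappa$. Then $G_t\preceq\kappa W_{v,t}$, and (5) gives
$$(1+\kappa)W_{v,t}\succeq\sum_c(W_{c,t}+G_{c,t}).$$
By Fact 1,
$$1\{\lambda_t\le\kappa\}\,W_{v,t}^{-1}\preceq\frac{1+\kappa}4\sum_c(W_{c,t}+G_{c,t})^{-1}.$$

Take the trace against $H_{A,t}$, and average over the ghosts given $\theta^*$ and the real game. On $\{\tau>t\}\cap\mathcal E_t$, the indicator has conditional mean $1-q_t(\theta^*)\ge1-2\eta$. On $\mathcal E_t^c$, use the bound $\operatorname{tr}(W_{v,t}^{-1}H_{A,t})\le\sqrt d/\delta$ from (1). Summing over $t$ and applying (7) yields
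$$\Phi\le\frac{1+\kappa}{2(1-2\eta)}\Psi_i+3\sqrt d\,T\delta^3.$$
Finally, $(1+\kappa)/(1-2\eta)\le1+4\eta$, since $\kappa\le\eta\le1/8$. □

**The recursion.** Suppose that $i+1<D$, and split the sum that defines $\Psi_{i+1}$ at $\tau$. The steps before $\tau$ contribute at most $\Phi$, because $U_{A,t}\succeq0$.

For the remaining steps, note that $A$ could follow its equilibrium strategy until $\tau$ and then restart OFUL. This would change neither its feed nor its earlier regret. By optimality, its *equilibrium* regret from $\tau$ onward also satisfies (2).

Apply Lemma 3(a) to the data behind $A$'s feed together with its own history, taking $E=\{\tau\le t\}$. Since $\Lambda\delta=O(1)$, the steps from $\tau$ onward contribute at most $\Lambda B\,\mathbb P\{\tau\le T\}+O(dT\delta)$. Lemma 7 now gives
$$2^{i+1}\Psi_{i+1}\le\Big(1+\frac1{2J}\Big)2^i\Psi_i+\frac{4\Lambda B}J+O(2^JdT\delta).$$
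There are at most $J$ iterations, and $J2^JdT\delta=O(1)$. Together with (6), this shows that
$$\Psi_i=O(2^{-i}\Lambda B)\qquad\text{for all }i<D.\tag{8}$$

**The root.** Take $i=D-1$. A root agent could play greedily for $\hat\theta_t$ before $\tau$, and restart OFUL at $\tau$. By Lemma 3(b), (2), Lemma 7 and (8), this strategy has expected regret at most
$$14\Phi+B\,\mathbb P\{\tau\le T\}+O(dT\delta)=O(2^{-D}\Lambda B).$$
Its equilibrium strategy does at least as well.

Every non-root agent has expected regret at most $B$, by Lemma 4. Using (3) and $2^D\ge\frac12\sqrt{\Lambda M/N}$,
$$\frac1M\sum_a\mathbb ER_a\le B\sqrt{\frac{\Lambda N}M}+O(2^{-D}\Lambda B)=O\Big(B\sqrt{\frac{\Lambda N}M}\Big).$$
Substituting $B=\tilde O(d\sqrt T)$ and $N=\tilde O(d)$ proves the theorem. □

### F.5. Proofs of Propositions 7 and 8

*Proof of Proposition 7.* (a) Here $\beta=d$. A single learner can simulate the whole protocol using $sd^2$ pulls of coordinate vectors, followed by $MT$ further pulls. Each coordinate pull has expected regret $\mathbb E\|\theta^*\|\le1$. By Fact 4, the agents' total regret is at least $0.006\,d\sqrt{MT}-sd^2$.

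(b) Let $\theta^*\sim\mathcal N(-1,1)$ and $\mathcal X_{a,t}=\{0,r\}$, with $r=1/(2\sqrt T)$. Consider an agent whose feed is independent of $\theta^*$. Let $k\le T$ be its number of pulls of $r$, and let $m$ be its final posterior mean. Then
$$\mathbb E(m+1)^2=1-\mathbb E\frac1{1+r^2k}\le r^2\,\mathbb Ek.$$
Cauchy–Schwarz and $k^2\le Tk$ give $\mathbb E[k(m+1)]\le r\sqrt T\,\mathbb Ek=\frac12\mathbb Ek$. The agent's expected reward is therefore $r\,\mathbb E[km]\le-\frac r2\mathbb Ek$, so an optimal agent has $k=0$ almost surely.

By induction on levels, no feed is informative and nobody plays $r$. Each agent's regret is $rT\,\mathbb E(\theta^*)_+>\sqrt T/25$. □

*Proof of Proposition 8.* Keep the extra packet $u$ secret. Consider an agent whose reports are forwarded. Let $p_t$ be the predictive density of $u$, computed by Bayes' rule from its feed at step $t$ and its reports through step $t$.

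The quadratic score $\int p_t^2-2p_t(u)$ is bounded, because $p_t\le(2\pi\sigma^2)^{-d/2}$. Its conditional expectation is minimized exactly when $p_t$ is the true predictive density. Rescale the score to $[0,\varepsilon/T]$, and charge the sum over $t$ after the horizon ends.

A predictive density determines the posterior, since Gaussian convolution is injective. The posterior determines $(V,b)$, since the prior has a positive density. So if an agent's feed is truthful, then for any arm play, truthful reports minimize every score, and any other reports do strictly worse unless they agree almost surely. Reports still have no effect on the sender's feed. By induction on levels, every equilibrium is truthful.

Existence follows as in Lemma 4, because the truthful expected score is nonnegative and continuous in $(V,b)$. Finally, equilibrium arm play is within $\varepsilon$ of optimal for regret. Each use of optimality in F.3 and F.4 thus loses an additive term $O(\Lambda\varepsilon)=O(\delta)$, which the existing error terms absorb. □

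## G. Limitations

The guarantees are Bayesian. They average over the prior and are not bounds for each fixed $\theta^*$. The proofs use Gaussian noise and Gaussian smoothing, and the seed grows with $\sqrt M/\sigma^2$. Corollary 6 removes the seed only for a fixed, common, spanning action set.

For general action sets, the bounds exceed the cooperative rate $\tilde O(d\sqrt{T/M})$ by $d^{1/4}$ in Theorem 4 and by $d^{3/4}$ in Theorem 5. The constants in IsoTree are large. Theorem 5 controls the average regret over agents, and in both mechanisms an agent who draws an isolated role gains little or nothing.

Reports are sent at every step and are costless. Without the small fines of Proposition 8, truthful reporting is only weakly optimal. Agents are assumed not to communicate outside the mechanism, and not to benefit from one another's losses.
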